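# On optimal rates of estimation in the Gaussian ARCH model with stationary liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ARCH model $\sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+l_1L_{t-1}$ with Gaussian innovations. The stationary liquidity $L$ is unobserved, and its autocovariance is known and satisfies a log-convexity condition. Suppose that the covariances of $L$ up to order four are bounded by a regular non-summable sequence $\omega$. We show that the minimax rates from $N$ observations are $\sqrt{\omega(N)}$ for $\alpha_0$ and $l_1$, and $\min\{\sqrt{\omega(N)},1/\log N\}$ for $\alpha_1$, over a bounded parameter set in which $\alpha_1$ may be arbitrarily small. The lower bound for $\alpha_1$ comes from an example: any ARCH term with $\alpha_1\le c/\log N$ can be masked by a bounded exogenous sequence, so that $N$ returns are almost i.i.d. in total variation.

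## 1 Introduction

In the ARCH model of Engle [5], volatility reacts to past returns. Bahamonde, Torres and Tudor [1] added an exogenous term, the liquidity, built from fractional Brownian motion (fBm). Ilmonen, Torres, Tudor, Viitasaari and Voutilainen [7] allowed it to be a general positive stationary process. Assuming that its autocovariance is known and that its covariances up to order four tend to zero, they derived consistent estimators of the three parameters from the AR(1) characterization of [12]. No rate is proved in [7], and we know of no lower bound for this model.

We determine how far this consistency theorem can be improved. We assume Gaussian innovations, a log-convexity condition on the autocovariance that covers the fBm and Poisson examples of [7], and a regular non-summable bound $\omega$ on the covariances up to order four. The answer has two parts.

The first concerns $\alpha_0$ and $l_1$. The estimators of [7] converge at rate $\sqrt{\omega(N)}$, and no estimator is uniformly faster. In particular, if the covariances are only known to tend to zero, these parameters have no uniformly consistent estimator.

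The second concerns $\alpha_1$. Its minimax rate is $\min\{\sqrt{\omega(N)},1/\log N\}$ when the parameter set contains arbitrarily small values of $\alpha_1$. Thus the estimator of [7] is optimal if $\omega(N)=O(\log^{-2}N)$. For slower decay the rate stays at $1/\log N$. It is attained by an explicit estimator that needs neither the autocovariance of the liquidity nor any form of ergodicity.

The main work is the lower bound for $\alpha_1$. The liquidity is independent of the innovations, so it cannot react to a return and cancel its effect. We show that it can nevertheless undo the feedback in distribution, up to a polynomially small error, as long as $\alpha_1\le c/\log N$. The construction runs backwards in time, and it is kept positive by tracking the zeros of certain real-rooted polynomials.

Several earlier ideas are related. If the intercept of an ARCH model is a smooth function of rescaled time, constant lag coefficients can be estimated at rate $\sqrt N$; see Truquet [11]. Our intercept has no smoothness. Logarithmic rates, and the use of the empirical characteristic function at a high frequency, are known from the estimation of the noise level in convolution models [3, 9], and our estimator adapts that idea. The lower bounds there concern independent observations, while here all $N$ dependent returns must be matched jointly. Minimax rates for the branching ratio of long memory Hawkes processes are studied in [6]. Our bound on zeros is of the type that goes back to Walsh; see [2, 8].

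Section 2 sets up the model and contains the masking construction. Section 3 proves the upper and lower bounds, combines them in Theorem 3.8, and ends with examples.

## 2 The model

A *liquidity* is a strictly stationary non-negative process $(L_t)_{t\in\mathbb Z}$ with $\mathbb EL_0=1$. Let $(\epsilon_t)$ be i.i.d. standard normal variables independent of $L$. We observe $X_1,\dots,X_N$, where
$$X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=B_t+\alpha_1X_{t-1}^2,\qquad B_t=\alpha_0+l_1L_{t-1}.$$
For $\alpha_1<1$ we use the stationary solution, which is given by the $L^1$-convergent series
$$X_t^2=\sum_{i\ge0}\alpha_1^i\,\epsilon_t^2\cdots\epsilon_{t-i}^2\,B_{t-i}.\tag{1}$$
The parameter set is
$$\Theta=\{(\alpha_0,\alpha_1,l_1):\ \alpha_0,l_1\in[\underline a,\overline a],\ 0<\alpha_1\le\overline\alpha\},$$
where $0<\underline a<\overline a$ and $0<\overline\alpha<105^{-1/4}$. The last bound is the condition of [7] for Gaussian innovations.

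We measure dependence by a covariance coefficient in the style of [4]. For $t\ge1$, let $c_L(t)$ be the supremum of $|\mathrm{Cov}(U,V)|$ over
$$U\in\{L_i,\ L_iL_j:\ i,j\le0\},\qquad V\in\{L_i,\ L_iL_j:\ i,j\ge t\}.$$
A non-negative sequence is *log-convex* if $u_n^2\le u_{n-1}u_{n+1}$ at all interior points. Sums and products of such sequences are log-convex. We fix sequences $s$ and $\omega$ with the following properties.

**(S)** We have $s(n)\ge0$ for $n\ge0$ and $(1+s(1))^2<(1+s(0))(1+s(2))$. For some $\varsigma>0$, the sequence $(n^\varsigma s(n))_{n\ge1}$ is bounded and log-convex.

**(W)** The sequence $\omega:\{1,2,\dots\}\to(0,1]$ is non-increasing, $\sum_{t\le n}\omega(t)\le C_\omega n\omega(n)$, and $s(n)\le C_\omega\omega(n)$ for $n\ge1$.

By (S), $s$ is convex on $\{0,1,\dots\}$ and decreases to zero, and $s(0)>0$. By (W),
$$n\omega(n)\le C_\omega t\omega(t)\quad\text{for }n\le t,\qquad\text{and hence}\quad\omega(t)\ge c/t.\tag{2}$$

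Let $\mathcal L=\mathcal L(s,\omega,K)$ be the class of liquidities such that
$$\mathrm{Cov}(L_0,L_n)=s(|n|),\qquad \mathbb EL_0^4\le K,\qquad c_L\le K\omega,\qquad c_L(t)\to0.$$
Every $L\in\mathcal L$ satisfies the assumptions on the liquidity in [7, Lemma 3.5]. The choice $\omega\equiv1$ imposes no speed of decay.

Constants $c,C$, and those implied by $O(\cdot)$, never depend on $N$, on the parameter, or on the particular liquidity. We write $d_{TV}$ for the total variation distance and $\phi_v$ for the $N(0,v)$ density.

### 2.1 Auxiliary results

The first lemma realises a given autocovariance by a standard random covering.

**Lemma 2.1.** *There are $h\in(0,1)$, $\varepsilon_0\in(0,s(0))$ and $C$ with the following property. Let $0\le s^\circ\le s$, let $(s^\circ(n))_{n\ge1}$ be log-convex, and let $s(n)-s^\circ(n)\le\varepsilon_0$ for $n=0,1,2$. Then there is a two-valued liquidity $L^\circ$ with autocovariance $s^\circ$ such that $1-h\le L^\circ_t\le C$ and*
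$$|\mathrm{Cov}(F,F')|\le C\|F\|_\infty\|F'\|_\infty\,s(t),\qquad t\ge1,\tag{3}$$
*whenever $F$ is a function of $(L^\circ_u)_{u\le0}$ and $F'$ is a function of $(L^\circ_u)_{u\ge t}$.*

*Proof.* By the strict inequality in (S), we can choose $h$ close to one and $\varepsilon_0$ small so that $h^2+s^\circ$ is log-convex on $\{0,1,\dots\}$. Then $\psi(n)=\log(1+s^\circ(n)/h^2)$ is convex and tends to zero. Hence
$$\mu_j=\psi(j-1)-2\psi(j)+\psi(j+1)\ge0,\qquad \sum_{j>n}(j-n)\mu_j=\psi(n).$$
Select each interval of $j$ consecutive integers independently with probability $1-e^{-\mu_j}$. A point is uncovered with probability $e^{-\psi(0)}$, and two points at distance $n$ are both uncovered with probability $e^{\psi(n)-2\psi(0)}$. So
$$L^\circ_t=1-h+he^{\psi(0)}\mathbf 1\{t\text{ is uncovered}\}$$
has mean one and autocovariance $h^2(e^{\psi}-1)=s^\circ$.

If we delete the intervals containing both $0$ and $t$, the two halves in (3) become independent. The probability that such an interval was selected is at most $\psi(t)\le s(t)/h^2$. This gives (3). ∎

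**Lemma 2.2.** *Let $0\le\alpha\le1/2$ and let $b_t,b_t'\ge a_*>0$ be deterministic. For $t\ge1$ put*
$$x_t=(b_t+\alpha x_{t-1}^2)^{1/2}\epsilon_t,\qquad x'_t=(b'_t+\alpha x_{t-1}'^2)^{1/2}\epsilon_t,$$
*where $(x_0,x_0')$ is independent of $(\epsilon_t)_{t\ge1}$. Then, for $0\le u<m$,*
$$d_{TV}\big((x_t)_{u<t\le m},(x'_t)_{u<t\le m}\big)\le\frac1{2a_*}\Big[\Big(\sum_{t=1}^m(b_t-b_t')^2\Big)^{1/2}+2^{-u}\,\mathbb E(x_0^2+x_0'^2)\Big].$$

*Proof.* The Kullback–Leibler divergence of $\phi_v$ from $\phi_{v'}$ is at most $(v-v')^2/(2vv')$. If $x_0=x_0'$, the chain rule and Pinsker's inequality give the first term.

If $b=b'$, the conditional variances at time $u+1$ differ in mean absolute value by $\alpha^{u+1}\mathbb E|x_0^2-x_0'^2|$. Pinsker's inequality bounds the distance between the laws at time $u+1$, and the Markov property extends the bound to the whole future. The triangle inequality combines the two cases. ∎

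### 2.2 Masking the ARCH term

Fix $0<d\le1/10$ and an integer $k\ge1$. Put
$$n=2k,\qquad\eta=d^3/500,\qquad\lambda_\pm=1\pm d,\qquad I=[\lambda_-,\lambda_+],$$
$$Q(\lambda)=(\lambda-\lambda_-)^k(\lambda_+-\lambda)^k,\qquad G(y)=\int_Ie^{-\lambda y}Q(\lambda)\,d\lambda.$$
Up to normalisation, $G(x^2/2)$ is a scale mixture of normal densities. It will be the law of the masked returns.

We use the Grace–Walsh–Szegő theorem [2, Theorem 1.1], which reads as follows. Let $f(z_1,\dots,z_n)$ be a symmetric polynomial of degree at most one in each variable. Let $\mathcal C\subset\mathbb C$ be a closed disc or, if $f$ has total degree $n$, the closed exterior of a disc. Then for all $z_1,\dots,z_n\in\mathcal C$ there is $z\in\mathcal C$ with $f(z_1,\dots,z_n)=f(z,\dots,z)$.

**Lemma 2.3.** *Let $p(y)=\prod_{i=1}^n(1+r_iy)$ with real $r_i$, $|r_i|\le\eta/n$, and let $\partial=d/d\lambda$. Then $P=p(\partial)Q$ has the same leading term as $Q$ and only real zeros. Of these, $k$ lie within $4\eta$ of $\lambda_-$ and $k$ lie within $4\eta$ of $\lambda_+$.*

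*Proof.* Each operator $1+r_i\partial$ preserves the leading term and, by Rolle's theorem, real-rootedness.

Suppose that $P(\lambda)=0$ and $|\lambda-\lambda_\pm|\ge4\eta$ for both signs. Apply the Grace–Walsh–Szegő theorem first to the variables $r_i$ in the disc $|r|\le\eta/n$, and then to the zeros of $Q$ in the region $|z-\lambda|\ge4\eta$. In the second application the total degree is $n$. We obtain $r$ and $z$ in these sets with
$$(1+r\partial)^n(\lambda-z)^n=0.$$
This forces $r\ne0$. The left side then equals $n!\,r^n\mathrm L_n((z-\lambda)/r)$, where $\mathrm L_n$ is the Laguerre polynomial. The zeros of $\mathrm L_n$ lie in $(0,4n)$, whereas $|(z-\lambda)/r|\ge4n$. This is a contradiction.

Hence all zeros lie in the two disjoint intervals. Shrinking the $r_i$ continuously to zero shows that each interval contains $k$ of them. ∎

Let $\mathcal W$ be the family of functions
$$w(y)=e^{-\theta y}\prod_{i=1}^n(1+r_iy),\qquad 0\le\theta\le\eta,\quad r_i\in[-\eta/n,\eta/n],$$
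which we identify with their parameters. On $[0,k]$ they satisfy $w\ge e^{-\eta k}(1-\eta/2)^{2k}\ge2^{-k}$. Let
$$J=\{b:\ \lambda_-+6\eta\le1/b\le\lambda_+-6\eta\}.$$
The next lemma is the key step. A weight from $\mathcal W$ on the current return can be produced by an ARCH transition, at the price of a weight from the same family on the previous return.

**Lemma 2.4.** *Let $0\le a\le\eta^2/(8k)$. For each $w\in\mathcal W$ there is a finite positive measure $\Pi_{a,w}$ on $J\times\mathcal W$, measurable in $w$, such that whenever $x^2,x'^2\le2k$,*
$$\int\phi_{b+ax'^2}(x)\,w'(x'^2/2)\,\Pi_{a,w}(db,dw')=(1+\varepsilon)\,G(x^2/2)\,w(x^2/2),\qquad|\varepsilon|\le2e^{-k}.$$

*Proof.* Write $y=x^2/2$, $y'=x'^2/2$, $w(y)=e^{-\theta y}p(y)$ and $P=p(\partial)Q$.

**Step 1: integration by parts.** For $i\ge0$,
$$y^iG(y)=\int_Ie^{-\lambda y}Q^{(i)}(\lambda)\,d\lambda-\sum_{j<i}y^{i-1-j}\Big[e^{-\lambda y}Q^{(j)}(\lambda)\Big]_{\lambda_-}^{\lambda_+}.$$
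The coefficient of $y^i$ in $p$ has modulus at most $\eta^i/i!$. Moreover, $Q^{(j)}(\lambda_\pm)$ vanishes for $j<k$ and always has modulus at most $2^kj!$. Since $j!/i!\le1/(i-1-j)!$, the boundary terms in $p(y)G(y)$ add up to at most
$$2^{k+1}e^{-\lambda_-y}\sum_{j\ge k}\eta^{j+1}e^{\eta y}\le(2\eta)^k.$$
Consequently,
$$\Big|G(y)w(y)-\int_Ie^{-(\lambda+\theta)y}P(\lambda)\,d\lambda\Big|\le(2\eta)^k.$$

**Step 2: change of variables.** Put $v=b+2ay'$ and $\lambda=1/v-\theta$. For $b\in J$ we have $1/b-2\eta\le\lambda\le1/b$. So, as $b$ runs through $J$, $\lambda$ runs through a subinterval of $I$ whose ends are within $8\eta$ of the ends of $I$. On the rest of $I$, Lemma 2.3 gives $|P|\le(12\eta)^k$. Therefore
$$\Big|G(y)w(y)-\int_Je^{-y/v}P(1/v-\theta)\,v^{-2}\,db\Big|\le(14\eta)^k.\tag{4}$$
Integrating over $|\lambda-1|\le d/2$ shows that $G(y)\ge e^{-1.1k}d(3d^2/4)^k\ge(d^3/5)^k$. Thus $G(y)w(y)\ge(d^3/10)^k$, and the relative error in (4) is at most $(140\eta/d^3)^k\le e^{-k}$.

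**Step 3: the new weight.** Let $\zeta_1,\dots,\zeta_n$ be the zeros of $P(\cdot-\theta)$ in increasing order. Each lies within $5\eta$ of $\lambda_-$ or $\lambda_+$. For $b\in J$ we therefore have $|1/b-\zeta_i|\ge\eta$ and $P(1/b-\theta)>0$. Now
$$\frac1v-\zeta_i=\frac bv\Big(\frac1b-\zeta_i\Big)(1+r_i'y'),\qquad r_i'=-\frac{2a\zeta_i}{b(1/b-\zeta_i)},$$
and $|r_i'|\le4a/\eta\le\eta/n$. Since $e^{-y/v}=\sqrt{2\pi v}\,\phi_v(x)$, the integrand in (4) equals
$$\phi_v(x)\cdot\sqrt{2\pi}\,b^{-3/2}P(1/b-\theta)\cdot(1+2ay'/b)^{-n-3/2}\prod_{i=1}^n(1+r_i'y'),$$
which is positive.

Let $\xi$ be a gamma variable with shape $n+3/2$ and scale one, and put $\theta'=2a\xi/b$. Then $(1+2ay'/b)^{-n-3/2}=\mathbb Ee^{-\theta'y'}$. We have
$$\mathbb P(\xi>8k)\le2^{2k+3/2}e^{-4k}\le e^{-k},$$
and $e^{-\theta'y'}$ is non-increasing in $\xi$. So restricting the expectation to $\{\xi\le8k\}$ multiplies it by a factor in $[1-e^{-k},1]$. On this event $\theta'\le\eta$, and hence $w'(z)=e^{-\theta'z}\prod_i(1+r_i'z)$ belongs to $\mathcal W$.

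Define $\Pi_{a,w}$ as the image under $(b,\xi)\mapsto(b,w')$ of the measure
$$\sqrt{2\pi}\,b^{-3/2}P(1/b-\theta)\,db\otimes\mathbb P(\xi\in\cdot\,)\qquad\text{on }J\times[0,8k].$$
It does not depend on $x$ or $x'$. It is measurable in $w$ because the ordered zeros are continuous in the parameters. The two relative errors together are at most $2e^{-k}$. ∎

**Theorem 2.5.** *Let $0<d\le1/10$, $R\ge1$ and $k\ge1$, and put $c_0=\eta^2/(8R)$. There is a random variable $\nu$, with a law depending only on $d$ and $k$, such that $\mathbb E\nu=1$, $|\nu-1|\le3d$, and the following holds.*

*For all $m\ge1$, all $\beta_1,\dots,\beta_m\in[1,R]$ and all $0\le\alpha\le c_0/k$, there is a random vector $(b_1,\dots,b_m)$, independent of $\epsilon$, with $|b_t/\beta_t-1|\le3d$, such that the sequence*
$$x_0=0,\qquad x_t=(b_t+\alpha x_{t-1}^2)^{1/2}\epsilon_t$$
*satisfies*
$$d_{TV}\big((x_t)_{t=1}^m,(x_t^*)_{t=1}^m\big)\le Cme^{-k/2},\qquad x_t^*=\sqrt{\beta_t\nu_t}\,\epsilon_t.$$
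*Here the $\nu_t$ are independent copies of $\nu$, independent of $\epsilon$, and $C$ is an absolute constant.*

*Proof.* We may assume that $\varepsilon=me^{-k/2}$ is small. Let $g(z)=G(z^2/2)/C_G$ be normalised to a probability density. It is the density of $\sqrt{\tilde\nu}\,\epsilon_0$, where $1/\tilde\nu$ has density proportional to $\lambda^{-1/2}Q(\lambda)$ on $I$. Put $a_1=0$ and $a_t=\alpha\beta_{t-1}/\beta_t$ for $t\ge2$.

Start from $w_m\equiv1$. For $t=m,m-1,\dots,1$, distribute $(\tilde b_t,w_{t-1})$ according to $\Pi_{a_t,w_t}/C_G$. This defines a finite positive measure. Let $\pi$ be its marginal on $\tilde b\in J^m$, and put
$$f_{\tilde b}(z)=\prod_{t=1}^m\phi_{\tilde b_t+a_tz_{t-1}^2}(z_t),\qquad z_0=0.$$
Since $w_0(0)=1$, we can insert the factor $w_0(z_0^2/2)$ and apply Lemma 2.4 for $t=1,2,\dots,m$ in turn. All integrands are positive on the cube $\mathcal C=\{\max_tz_t^2\le2k\}$, so the relative errors multiply. We obtain
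$$\int f_{\tilde b}(z)\,\pi(d\tilde b)=(1+O(\varepsilon))\prod_{t=1}^mg(z_t),\qquad z\in\mathcal C.\tag{5}$$

Under $f_{\tilde b}$, the conditional variances are at most $2$ until some $z_t^2$ exceeds $2k$. Hence $\int_{\mathcal C}f_{\tilde b}\ge1-\varepsilon$ for every $\tilde b$, and the same bound holds for $g^{\otimes m}$. Integrating (5) over $\mathcal C$ shows that $\pi$ has mass $1+O(\varepsilon)$. After normalising $\pi$, the mixture in (5) is within $O(\varepsilon)$ of $g^{\otimes m}$ in total variation.

It remains to rescale:
$$\nu=\frac{\tilde\nu}{\mathbb E\tilde\nu},\qquad b_t=\frac{\beta_t\tilde b_t}{\mathbb E\tilde\nu},\qquad x_t=\Big(\frac{\beta_t}{\mathbb E\tilde\nu}\Big)^{1/2}z_t.$$
The stated ranges follow from $\lambda_+/\lambda_-\le1+3d$. ∎

Taking $\beta_t\equiv1$, $m=N$ and $k=\lceil20\log N\rceil$ gives the example announced in the introduction. For every $\alpha\le c/\log N$, the returns are within $O(N^{-9})$ of one and the same i.i.d. sequence.

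The theorem also determines the low moments of $b$. Let $\tau=\mathrm{Var}(\nu)\le9d^2$.

**Corollary 2.6.** *In Theorem 2.5, the following identities hold for indices at least $2$, up to errors $O((me^{-k/2})^{1/2})$:*
$$\mathbb Eb_t=\beta_t-\alpha\beta_{t-1},\qquad\mathrm{Var}(b_t)=\tau\beta_t^2+(2+3\tau)\alpha^2\beta_{t-1}^2,$$
$$\mathrm{Cov}(b_t,b_{t+1})=-(2+3\tau)\alpha\beta_t^2,\qquad\mathrm{Cov}(U,V)=0.$$
*Here $U$ and $V$ are monomials of degree at most two in $(b_u)_{u\le t}$ and $(b_u)_{u\ge t+2}$, respectively.*

*Proof.* Put
$$\Phi_0=1,\qquad\Phi_1(x',x)=x^2-\alpha x'^2,\qquad\Phi_2(x',x)=\tfrac13x^4-2\alpha x'^2x^2+\alpha^2x'^4.$$
Given $b$ and the past, $\Phi_j(x_{t-1},x_t)$ has mean $b_t^j$. Conditioning successively from the last index,
$$\mathbb E\prod_tb_t^{j_t}=\mathbb E\prod_t\Phi_{j_t}(x_{t-1},x_t),\qquad j_t\le2.$$
Since $\alpha\|\epsilon_0^2\|_8<1/2$, the sixteenth moments of $x_t$ and $x_t^*$ are bounded. If $\sum_tj_t\le4$, an optimal coupling and the Cauchy–Schwarz inequality therefore allow us to replace $x$ by $x^*$, at the stated cost. The $x_t^*$ are independent, with second moment $\beta_t$ and fourth moment $3(1+\tau)\beta_t^2$. The identities follow. ∎

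## 3 Parameter estimation

For a family of models and a positive sequence $\rho_N$, we say that an error is *uniformly $O_{\mathbb P}(\rho_N)$* if
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup\,\mathbb P(|\text{error}|>M\rho_N)=0,$$
where the supremum is over the family.

### 3.1 The rate of the AR(1) type estimators

**Lemma 3.1.** *Uniformly over $\Theta\times\mathcal L$, the averages over $t=1,\dots,N$ of $X_t^2$ and of $X_t^2X_{t+n}^2$, $n=0,1,2$, have variance $O(\omega(N))$.*

*Proof.* Let $c_{t,i}=\alpha_1^i\epsilon_t^2\cdots\epsilon_{t-i}^2$ and $q=105^{1/4}\overline\alpha<1$, so that $\|c_{t,i}\|_4\le4q^i$. By (1), $X_t^2X_{t+n}^2$ is the sum over $i,j\ge0$ of
$$\xi_t=c_{t,i}\,c_{t+n,j}\,B_{t-i}B_{t+n-j}.$$
Fix $i,j$ and put $\ell=i+j+2$. All autocovariances of $\xi$ are $O(q^{2(i+j)})$. At a lag $u>\ell$ the two sets of innovations are disjoint, and the autocovariance is $O(q^{2(i+j)}\omega(u-\ell))$.

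By (W) and (2), the average of $\xi_1,\dots,\xi_N$ thus has standard deviation $O(q^{i+j}\sqrt{\ell\,\omega(N)})$. Now sum over $i,j$ by Minkowski's inequality. The average of $X_t^2$ is treated in the same way. ∎

Let $\gamma$ be the autocovariance of $X^2$, let $\varrho=s(1)/s(0)\in[0,1]$, and put
$$F(a)=(1+a^2)\gamma(1)-a(\gamma(0)+\gamma(2))-\varrho\Big[(1+a^2)\gamma(0)-2a\gamma(1)-\tfrac23\mathbb EX_0^4\Big].$$
By [7, Lemma 2.7], $F(\alpha_1)=0$, and at $a=\alpha_1$ the square bracket equals $l_1^2s(0)$. Let $\hat F$ be obtained by inserting the sample autocovariances and the sample fourth moment.

**Definition 3.2.** Let $\hat\alpha_1$ be the zero of $\hat F$ at which $\hat F'<0$; there is at most one. Let $\hat l_1\ge0$ be such that $\hat l_1^2s(0)$ is the sample version of the square bracket at $\hat\alpha_1$. Finally, let
$$\hat\alpha_0=(1-\hat\alpha_1)\frac1N\sum_{t=1}^NX_t^2-\hat l_1.$$
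We project the result onto the closure of $\Theta$, and use a fixed point of $\Theta$ if it is undefined.

Apart from the projection, these are the estimators of [7, Definition 3.7] with lag one and the minus sign in front of the square root.

**Theorem 3.3.** *Assume (S) and (W). The errors of $\hat\alpha_0$, $\hat\alpha_1$ and $\hat l_1$ are $O_{\mathbb P}(\sqrt{\omega(N)})$ uniformly over $\Theta\times\mathcal L$.*

*Proof.* If $\omega$ does not tend to zero, the claim follows from the projection. Assume that $\omega(N)\to0$.

Let $Y_t=X_t^2-\mathbb EX_0^2$. Then $Y_t=\alpha_1Y_{t-1}+Z_t$, where $Z_t=\sigma_t^2(\epsilon_t^2-1)+l_1(L_{t-1}-1)$ has autocovariance $l_1^2s(n)+2\mathbb E\sigma_0^4\,\mathbf 1_{n=0}$. Put
$$e_j=\gamma(j)-\alpha_1\gamma(j-1)=\mathrm{Cov}(Z_t,Y_{t-j}).$$
Differentiating $F$ and using $Y_t=\sum_{i\ge0}\alpha_1^iZ_{t-i}$, we get
$$-F'(\alpha_1)=e_0+e_2-2\varrho e_1=2\mathbb E\sigma_0^4+l_1^2\sum_{i\ge0}\alpha_1^i\big(s(i)+s(i+2)-2\varrho s(i+1)\big).$$
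As $s$ is convex and non-negative, this is at least $2\underline a^2$.

The coefficients of $F$ are uniformly bounded. By Lemma 3.1, those of $\hat F-F$ are uniformly $O_{\mathbb P}(\sqrt{\omega(N)})$; the end terms of the sample autocovariances contribute only $O_{\mathbb P}(1/N)$. Hence, with probability tending to one, $\hat F'\le-\underline a^2$ on a fixed neighbourhood of $\alpha_1$, and $\hat F$ has a zero there within $O_{\mathbb P}(\sqrt{\omega(N)})$ of $\alpha_1$.

Since $l_1\ge\underline a$ and $\mathbb EX_0^2=(\alpha_0+l_1)/(1-\alpha_1)$, the other two estimators inherit the rate. ∎

### 3.2 Estimation of $\alpha_1$ without covariance assumptions

For $i=0,1$ and integers $j\ge1$, put
$$S_i(j)=\frac1N\sum_{t=2}^NX_{t-1}^{2i}\,e^{-X_{t-1}^2/2}\cos(\sqrt j\,X_t).$$

**Definition 3.4.** Let $\hat\jmath$ be the largest $j\le\log N$ with $S_1(j)\ge N^{-1/5}$, and put
$$\tilde\alpha_1=\frac1{\hat\jmath}\Big(\frac{S_0(\hat\jmath)}{S_1(\hat\jmath)}-1\Big).$$
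If there is no such $j$, put $\tilde\alpha_1=0$.

**Theorem 3.5.** *Let $a_*,\mu_*>0$. We have $\tilde\alpha_1-\alpha_1=O_{\mathbb P}(1/\log N)$ uniformly over all liquidities and all parameters with $\alpha_0\ge a_*$, $l_1\ge0$, $0\le\alpha_1<1$ and $(\alpha_0+l_1)/(1-\alpha_1)\le\mu_*$.*

*Proof.* Let $\mathcal F_t$ be generated by the whole process $L$ and by $(\epsilon_u)_{u\le t}$. Then
$$\mathbb E[\cos(\sqrt jX_t)\mid\mathcal F_{t-1}]=e^{-jB_t/2}\,e^{-j\alpha_1X_{t-1}^2/2}.$$
Write $z=1+j\alpha_1$ and $v=\sigma_{t-1}^2$. Given $\mathcal F_{t-2}$, the $t$-th summands of $S_0(j)$ and $S_1(j)$ have means
$$e^{-jB_t/2}(1+zv)^{-1/2}\qquad\text{and}\qquad e^{-jB_t/2}\,v(1+zv)^{-3/2}.$$
These are positive, and their ratio is $z+1/v$. Let $M_i(j)$ be $S_i(j)$ with each summand replaced by this conditional mean. Since $v\ge a_*$,
$$1+j\alpha_1\le\frac{M_0(j)}{M_1(j)}\le1+j\alpha_1+\frac1{a_*}.\tag{6}$$

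The summands are bounded by one, and after centring they are uncorrelated at lags two and higher. Thus $\mathbb E(S_i(j)-M_i(j))^2\le3/N$. Outside an event of probability at most $6N^{-1/5}\log N$, we have
$$|S_i(j)-M_i(j)|\le N^{-2/5}\qquad\text{for }i=0,1\text{ and all }j\le\log N.$$

Fix $T\ge1$. Outside a further event of probability at most $\mu_*/T$, we have $\sum_{t\le N}\sigma_t^2\le NT$. For large $N$, at least $N/2$ indices $t$ then satisfy $\sigma_{t-1}^2\le8T$ and $B_t\le\sigma_t^2\le8T$. So
$$M_1(j)\ge\frac{a_*}2e^{-4Tj}\big(1+8T(1+j)\big)^{-3/2}.$$
For $j=\lfloor\log N/(40T)\rfloor$ and large $N$, this exceeds $2N^{-1/5}$. Hence $\hat\jmath\ge\log N/(80T)$.

At $j=\hat\jmath$, the ratios $S_0/S_1$ and $M_0/M_1$ differ by at most $(1+M_0/M_1)N^{-1/5}$. With (6) we get
$$|\tilde\alpha_1-\alpha_1|\le\frac{80T}{a_*\log N}+\Big(3+\frac1{a_*}\Big)N^{-1/5}.$$
As $T$ is arbitrary, the claim follows. ∎

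### 3.3 Lower bounds

We use Le Cam's two-point argument in the following form. Suppose that two laws of the sample satisfy
$$\mathbb P_i(A)\ge p\,\mathbb Q(A)-o(1),\qquad i=1,2,\tag{7}$$
uniformly over events $A$, for a common probability measure $\mathbb Q$. Suppose also that the two values of a parameter are at least $2\rho$ apart. Then every estimator errs by at least $\rho$ with probability at least $p/2-o(1)$ under one of the two laws, because the two error events cover the sample space.

Below, the infima are over all estimators based on $X_1,\dots,X_N$. They may use $s$, $\omega$, $K$ and $\Theta$.

**Theorem 3.6.** *Assume (S) and (W). There are $c,K_0>0$ such that, for $K\ge K_0$ and $\vartheta\in\{\alpha_0,l_1\}$,*
$$\liminf_{N\to\infty}\ \inf_{\hat\vartheta}\ \sup_{\Theta\times\mathcal L}\ \mathbb P\big(|\hat\vartheta-\vartheta|\ge c\sqrt{\omega(N)}\big)\ge\frac1{4e}.$$
*This remains true if $\alpha_1\in(0,\overline\alpha]$ is fixed and known.*

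*Proof.* Let $\delta=c_1\sqrt{\omega(N)}$ with $c_1$ small, and put
$$s^\circ(n)=\frac{s(n)}{1+\delta^2e^{-n/N}}.$$
The logarithm of $x^{-\varsigma}/(1+\delta^2e^{-x/N})$ has second derivative at least $(\varsigma-\delta^2)/x^2\ge0$. By (S), $s^\circ$ is therefore log-convex on $n\ge1$, and Lemma 2.1 provides $L^\circ$.

Let $\chi$ be an independent stationary Markov chain on $\{-1,1\}$ which keeps its value with probability $(1+e^{-1/N})/2$. Define
$$L_t=1+(1+\delta\chi_t)(L^\circ_t-1).$$
For small $c_1$, this process is positive and bounded. It has mean one and autocovariance $(1+\delta^2e^{-n/N})s^\circ(n)=s(n)$.

Let $U,V$ be as in the definition of $c_L(t)$. Given $\chi$, their covariance is $O(s(t))$ by (3). Their conditional means are constants plus $O(\delta)$, and depend only on $(\chi_u)_{u\le0}$ and $(\chi_u)_{u\ge t}$, respectively. Hence
$$c_L(t)\le Cs(t)+C\delta^2e^{-t/N}.$$
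This tends to zero, and by (2) it is $O(\omega(t))$. So $L\in\mathcal L$ if $K$ is large enough.

Let $a=(\underline a+\overline a)/2$, and consider the two parameter values
$$l_1^\pm=\frac a{1\pm\delta},\qquad\alpha_0^\pm=2a-l_1^\pm.$$
For each sign, the event that $\chi_t=\pm1$ for all $|t|\le N$ has probability at least $1/(2e)$. On this event, under the parameter with the same sign, $B_t=a+aL^\circ_{t-1}$ for $-N<t\le N$. By Lemma 2.2, (7) holds with $p=1/(2e)$, where $\mathbb Q$ is the law of the sample with parameter $(a,\alpha_1,a)$ and liquidity $L^\circ$. The two values of $l_1$, and those of $\alpha_0$, are at least $2a\delta$ apart. ∎

For $\alpha_1$, the masking sequence of Theorem 2.5 cannot be used directly, because its covariance depends on $\alpha$. We alternate it at random with a second regime that restores the prescribed autocovariance exactly. The two regimes must be so similar that the switching respects the bound $\omega$.

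**Theorem 3.7.** *Assume (S) and (W). There are $c,K_0>0$ such that, for $K\ge K_0$,*
$$\liminf_{N\to\infty}\ \inf_{\hat\alpha}\ \sup_{\Theta\times\mathcal L}\ \mathbb P\Big(|\hat\alpha-\alpha_1|\ge c\min\Big\{\sqrt{\omega(N)},\frac1{\log N}\Big\}\Big)\ge\frac15.$$

*Proof.* Rescaling the observations, we may assume that $\overline a=1$.

**Step 1: choice of constants.** Take $h$ and $\varepsilon_0$ from Lemma 2.1, and let $R$ be an upper bound for $1+L^\circ_t$ in that lemma. Fix $d\le1/10$ so small that
$$6dR\le\frac{1-h}2,\qquad9d^2(4+s(0))\le\frac{\varepsilon_0}2.$$
With $c_0$ from Theorem 2.5, put
$$m=10N,\qquad k=\lceil20\log N\rceil,\qquad\delta=\frac{c_0}{21}\min\Big\{\sqrt{\omega(N)},\frac1{\log N}\Big\}.$$
Throughout, $N$ is large. Then $\delta\le c_0/k$. The errors in Corollary 2.6, for vectors of length $m+1$, are $O(N^{-4})$. By (2), $\delta^2\ge c/N$.

Let $\Lambda$ be a large constant, to be fixed in Step 2, and define $\kappa$ by
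$$\kappa=\tau(4+s(0)-\kappa)+\Lambda\delta.$$
Then $0<\kappa\le\varepsilon_0$. Let $L^\circ$ be given by Lemma 2.1 for $s^\circ(n)=s(n)-\kappa\mathbf 1_{n=0}$. Put
$$\beta_t=1+L_t^\circ\in[1,R],\qquad\nabla\beta_t=\beta_t-\beta_{t-1}.$$
Note that $\kappa=\tau\mathbb E\beta_0^2+\Lambda\delta$.

So far nothing depends on $\alpha_1$. For each $\alpha\in(0,\delta]$ we now construct a liquidity for the parameter
$$(\alpha_0,\alpha_1,l_1)=(1-\alpha,\ \alpha,\ 1-\alpha)\in\Theta.$$

**Step 2: one block.** Given $\beta$, apply Theorem 2.5 to $\beta_0,\dots,\beta_m$, and keep the coordinates $b_1,\dots,b_m$. Since $\beta$ is two-valued, only finitely many laws are involved. Let $D_t=b_t-\mathbb E[b_t\mid\beta]$. For $1\le t\le m$ define
$$\Delta_t^+=\alpha\nabla\beta_t+D_t,\qquad\Delta_t^-=-\alpha\nabla\beta_t+\beta_t(\nu_t-1)+W_t.$$
Here the $\nu_t$ are independent copies of $\nu$, and $W$ is a centred vector independent of everything else. We want $W$ to have covariance matrix
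$$\Sigma=\big(2(1-\alpha)^2\kappa-\tau\mathbb E\beta_0^2\big)\mathrm{Id}-2\alpha^2\Gamma-\mathbb E[DD^\top],$$
where $\Gamma$ is the covariance matrix of $(\nabla\beta_t)_{t=1}^m$.

The entries of $\Gamma$ are second differences of $-s^\circ$. Since $s$ is convex, the absolute row sums of $\Gamma$ are bounded. Corollary 2.6 now gives
$$\Sigma_{ii}=2\Lambda\delta+O(\delta),\qquad\sum_{j\ne i}|\Sigma_{ij}|=O(\delta),\qquad\Sigma_{ij}=O(\delta^2)\ \text{ for }|i-j|\ge2,\tag{8}$$
with constants independent of $\Lambda$.

Fix $\Lambda$ so large that $\Sigma=2\Lambda\delta(\mathrm{Id}+E)$, where the symmetric matrix $E$ has absolute row sums at most $1/2$. Then $\Sigma$ is positive definite. By the binomial series, $(\mathrm{Id}+E)^{1/2}$ has absolute row sums at most $2$. Let $W=\Sigma^{1/2}\xi$, where $\xi$ is a vector of independent fair signs. Then $W$ is symmetric in law, and $|W_t|\le C\sqrt\delta$.

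Let $\Delta$ equal $\Delta^+$ or $\Delta^-$ according to an independent fair coin. The definition of $\Sigma$ yields the exact identities
$$\mathbb E[\Delta\mid\beta]=0,\qquad\mathbb E[\Delta\Delta^\top]=(1-\alpha)^2\kappa\,\mathrm{Id}.\tag{9}$$
Also, $|\Delta_t|\le6dR+C\sqrt\delta$.

**Step 3: the stationary liquidity.** Partition $\mathbb Z$ into blocks of length $m$, with a uniformly distributed phase independent of $\beta$. Given $\beta$ and the phase, perform Step 2 independently in each block $(t_0,t_0+m]$, using $\beta_{t_0},\dots,\beta_{t_0+m}$. Put
$$L_{t-1}=L_t^\circ+\frac{\Delta_t}{1-\alpha},\qquad\text{so that}\qquad B_t=(1-\alpha)\beta_t+\Delta_t.$$
This process is strictly stationary, positive and bounded. By (9), it has mean one and autocovariance $s^\circ(n)+\kappa\mathbf 1_{n=0}=s(n)$, even conditionally on the phase.

In a block of type $+$, Corollary 2.6 gives
$$B_t=\beta_t-\alpha\beta_{t-1}+D_t=b_t+O(N^{-4}).\tag{10}$$

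**Step 4: covariances up to order four.** Let $U$ and $V$ be monomials of degree one or two in $(B_u)_{u\le0}$ and $(B_u)_{u\ge t}$, respectively. We show that $\mathrm{Cov}(U,V)=O(\omega(t))$. By boundedness, we may assume that $t\ge2$.

The conditional means of $U$ and $V$ given the phase are constant. It therefore suffices to prove the bound for each fixed phase. Let $\mathcal H$ be generated by $\beta$ and the coins, and write $U_{\mathcal H}=\mathbb E[U\mid\mathcal H]$ and $U_\beta=\mathbb E[U\mid\beta]$. Then
$$\mathrm{Cov}(U,V)=\mathbb E\,\mathrm{Cov}(U,V\mid\mathcal H)+\mathbb E\,\mathrm{Cov}(U_{\mathcal H},V_{\mathcal H}\mid\beta)+\mathrm{Cov}(U_\beta,V_\beta).\tag{11}$$
For $t\ge m$, no block is shared by $U$ and $V$, and the first two terms vanish. For $t<m$, we claim that both are $O(\delta^2)$. By (2), this is $O(\omega(t))$.

*First term.* At most one block is shared. Variables from other blocks are conditionally independent of the rest, and only contribute bounded factors.

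If the shared block has type $+$, the conditional covariance is $O(N^{-4})$ by (10) and Corollary 2.6.

If it has type $-$, condition also on $W$. The coordinates of the block become independent. The conditional mean of a monomial in them is the sum of a constant, a linear form in at most two coordinates of $W$ with bounded coefficients, and possibly a product $W_iW_j$. The covariance of two linear parts is $O(\delta^2)$ by (8). That of a linear part and a product is zero by symmetry. That of two products is $O(\delta^2)$, because $|W_i|\le C\sqrt\delta$.

*Second term.* Whatever the coins are,
$$\mathbb E[B_i\mid\mathcal H]=\beta_i+O(\delta),\qquad\mathbb E[B_iB_j\mid\mathcal H]=\beta_i\beta_j+\tau\beta_i^2\mathbf 1_{i=j}+O(\delta).$$
So, given $\beta$, each of $U_{\mathcal H}$ and $V_{\mathcal H}$ varies by $O(\delta)$. This proves the claim.

*Third term.* The variables $U_\beta$ and $V_\beta$ are bounded functions of $(\beta_u)_{u\le m}$ and $(\beta_u)_{u\ge t-m}$, respectively. For $t\ge4m$, (3) bounds their covariance by $Cs(t-2m)$. This is $O(\omega(t))$ and tends to zero as $t\to\infty$.

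For $t<4m$, we use Corollary 2.6 once more. Up to errors $O(N^{-4})$, the two variables are bounded functions of $(\beta_u)_{u\le0}$ and $(\beta_u)_{u\ge t-1}$. Their covariance is thus $O(s(t-1)+N^{-4})=O(\omega(t))$.

Since $L$ is an affine function of $B$ with bounded coefficients, we conclude that $L\in\mathcal L$ for all $K\ge K_0$. Here $K_0$ does not depend on $N$ or $\alpha$.

**Step 5: the law of the sample.** Let $(t_0,t_0+m]$ be the block containing time $1$. Let $\mathcal E$ be the event that this block has type $+$ and $N\le-t_0\le9N$. Then $\mathbb P(\mathcal E)\ge2/5$, and $(\mathcal E,t_0)$ is independent of $\beta$. On $\mathcal E$, the whole sample lies in the block and is preceded there by at least $N$ steps.

Condition on $\mathcal E$, $t_0$ and $\beta$. Given the liquidity, $X_{t_0}$ has a bounded second moment. So (10) and Lemma 2.2 show that the sample is within $O(N^{-3})$, in total variation, of the corresponding part of the sequence $x$ from Theorem 2.5. By that theorem, it is within $O(N^{-3})$ of $(\sqrt{\beta_t\nu_t}\,\epsilon_t)_{t=1}^N$.

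Let $\mathbb Q$ be the unconditional law of the last vector. It does not depend on $\alpha$. Hence (7) holds with $p=2/5$ for $\alpha=\delta$ and $\alpha=\delta/2$, and the theorem follows. ∎

Combining Theorems 3.3, 3.5, 3.6 and 3.7 gives our main result.

**Theorem 3.8.** *Assume Gaussian innovations, (S) and (W), and let $K$ be large enough. Put*
$$\rho_N(\alpha_0)=\rho_N(l_1)=\sqrt{\omega(N)},\qquad\rho_N(\alpha_1)=\min\Big\{\sqrt{\omega(N)},\frac1{\log N}\Big\}.$$
*For each $\vartheta\in\{\alpha_0,\alpha_1,l_1\}$, there is an estimator whose error is $O_{\mathbb P}(\rho_N(\vartheta))$ uniformly over $\Theta\times\mathcal L$. Moreover, for some $c>0$,*
$$\liminf_{N\to\infty}\ \inf_{\hat\vartheta}\ \sup_{\Theta\times\mathcal L}\ \mathbb P\big(|\hat\vartheta-\vartheta|\ge c\rho_N(\vartheta)\big)\ge\frac1{12}.$$
*The rates are attained by $\hat\alpha_0$, by $\hat l_1$, and by $\hat\alpha_1$ or $\tilde\alpha_1$ according to which term in the minimum is smaller.*

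**Remark 3.9.** For $\omega\equiv1$, we assume only the qualitative decay of covariances and a bound on the fourth moment. The minimax rate for $\alpha_1$ is then exactly $1/\log N$, and $\tilde\alpha_1$ attains it without using $s$. In this case, knowing the autocovariance does not improve the rate for $\alpha_1$, and it does not yield uniformly consistent estimators of $\alpha_0$ or $l_1$.

**Remark 3.10.** The liquidities in the lower bounds are bounded, and, as usual in minimax theory, they depend on $N$. The bounds do not concern estimators that know the full law of $L$. Theorem 3.7 uses values $\alpha_1\le c/\log N$. We do not determine the minimax rate for $\alpha_1$ when it is bounded away from zero.

### 3.4 Examples

#### 3.4.1 Squared increments of the fBm

Let $L_t=(B^H_{t+1}-B^H_t)^2$ with $H\in(0,1)$. Then $s=2r_H^2$, where $r_H(0)=1$ and
$$r_H(n)=\tfrac12\big[(n+1)^{2H}+(n-1)^{2H}-2n^{2H}\big]=\sum_{j\ge1}\binom{2H}{2j}n^{2H-2j},\qquad n\ge1.$$
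All coefficients in the series have the same sign. Hence $n^{4-4H}s(n)$ is bounded and log-convex.

It remains to check the strict inequality in (S). For $H\le1/2$, we have $|r_H(1)|<1/2$, so $(1+s(1))^2<9/4<1+s(0)$. For $H>1/2$, we use
$$4\big(r_H(2)-r_H(1)^2\big)=2\cdot9^H-16^H-2.$$
This exponential sum has at most two real zeros. It vanishes at $1/2$ and $1$, and it is positive at $3/4$. Thus $r_H(1)^2\le r_H(2)<1$, and
$$(1+s(1))^2\le(1+2r_H(2))^2<3(1+2r_H(2)^2)=(1+s(0))(1+s(2)).$$

In the Wick expansion of a covariance defining $c_L(t)$, every term has at least two pairs linking $U$ to $V$. So $c_L(t)=O(t^{4H-4})$. For $H>3/4$, the sequence $\omega(t)=t^{4H-4}$ satisfies (W), and $L\in\mathcal L$ for large $K$. The estimators of Definition 3.2 then converge at rate $N^{2H-2}$. For each of the three parameters, this rate is optimal over the liquidities with the same autocovariance and the same order of decay.

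#### 3.4.2 Squared increments of the compensated Poisson process

With unit intensity, $s(0)=3$ and $s(n)=0$ for $n\ge1$, so (S) holds. Among liquidities with this autocovariance, the choice $\omega(t)=t^{-D}$, $0<D<1$, gives the minimax rate $N^{-D/2}$ for all three parameters.

The choice $\omega(t)=(1+\log t)^{-D}$, $D>0$, gives the rate $(\log N)^{-D/2}$ for $\alpha_0$ and $l_1$, and the rate $(\log N)^{-\max\{1,D/2\}}$ for $\alpha_1$. The rates separate exactly when $D<2$. All these lower bounds hold although the liquidity is known to be uncorrelated.

## References

[1] N. Bahamonde, S. Torres and C. A. Tudor. ARCH model and fractional Brownian motion. *Statist. Probab. Lett.* 134 (2018), 70–78.

[2] J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs. II. Theory of stable polynomials and applications. *Comm. Pure Appl. Math.* 62 (2009), 1595–1631. arXiv:0809.3087.

[3] C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11 (2005), 309–340.

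[4] P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84 (1999), 313–342.

[5] R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50 (1982), 987–1007.

[6] M. Herrera-Marín. Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267 (2026).

[7] P. Ilmonen, S. Torres, C. Tudor, L. Viitasaari and M. Voutilainen. On generalized ARCH model with stationary liquidity. arXiv:1806.08608 (2018). Published as: On the ARCH model with stationary liquidity, *Metrika* 84 (2021), 195–224. Our numbering refers to the arXiv version.

[8] A. W. Marcus, D. A. Spielman and N. Srivastava. Finite free convolutions of polynomials. *Probab. Theory Related Fields* 182 (2022), 807–848. arXiv:1504.00350.

[9] C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6 (2002), 271–292.

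[11] L. Truquet. Parameter stability and semiparametric inference in time-varying ARCH models. *J. R. Stat. Soc. Ser. B* 79 (2017), 1391–1414. arXiv:1506.02984.

[12] M. Voutilainen, L. Viitasaari and P. Ilmonen. On model fitting and estimation of strictly stationary processes. *Mod. Stoch. Theory Appl.* 4 (2017), 381–406.
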